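\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of the limit theorems for semiparametric two-component mixtures under L-moments constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al Mohamad (2016) introduced a $\varphi$-divergence estimator for mixtures of a parametric component and a component specified through its L-moments. We give short, self-contained proofs of its consistency and asymptotic normality. As in that paper, the model is correctly specified, the components have densities, the constraint integrals exist, and the divergence is regular. Consistency holds almost surely when the data have a finite mean, the proportion is bounded away from one, and the population criterion has a well-separated minimum. A consistent estimator and its Lagrange multiplier are jointly asymptotically normal when the data have a finite variance, the true parameter is interior, and first-order smoothness and rank conditions hold. The proofs use concavity in the multiplier and Pythagoras' identity, and require no Hessian. The limiting covariance corrects the one originally printed.
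\end{abstract}

\section*{Introduction}

Consider real observations with density
\[
p(x)=\lambda p_1(x|\theta)+(1-\lambda)p_0(x),
\]
where $p_1$ belongs to a parametric family and $p_0$ is unknown. Some information on $p_0$ is needed to recover $(\lambda,\theta)$. \citet{BDV} and \citet{BV} use symmetry, and \citet{AB} use moment-type constraints. \citet{AM} constrains finitely many L-moments of $p_0$, building on the duality method of \citet{BD}; see also the thesis \citep{AMthesis}. The resulting estimator minimizes, over the parameter $\phi$, the supremum over a multiplier $\xi$ of a criterion $H_n(\phi,\xi)$. The main result of \citet{AM}, stated there as Theorems 4.2 and 4.3, is that this estimator is consistent and asymptotically normal.

We know of no proof other than the original one, which has several stages. Consistency goes through the implicit function theorem for the optimal multiplier, compactness of its range, its uniform convergence, and a general theorem of \citet{AB}. The empirical constraints are then linearized by means of the Kolmogorov--Smirnov theorem and the law of the iterated logarithm. Finally, all second derivatives of $H_n$ in $(\lambda,\theta,\alpha,\xi)$ are computed, and their limit is inverted as a block matrix.

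These stages can be avoided. For consistency, one inequality between the values of the criterion at $\xi$ and at $\xi/2$ confines the relevant suprema to a fixed ball, so the optimal multiplier need not be studied. For normality, one expansion turns the minimax problem into linear least squares. Pythagoras' identity then gives the rate and the limit together. The only limit theorems used are the law of large numbers and the central limit theorem for i.i.d.\ vectors. The condition $\int\sqrt{\F_T(1-\F_T)}<\infty$ on the distribution function of the data disappears, as do all assumptions on second derivatives of the model.

Two points in the original statements need care. An ``isolated'' minimum must be understood uniformly, unless the model is continuous in $\theta$ (Remark \ref{rem:sep}). Also, the printed covariance contains three slips, and it is the corrected formula that we prove (Remark \ref{rem:cov}).

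Most of our tools are classical. Localizing a maximizer by concavity is the method of \citet[Lemma 2]{HP}. The comparison with a least squares solution comes from \citet{PP}. Quadratic approximation of a dual criterion is standard for generalized empirical likelihood; see \citet{NS} and, for nonsmooth moments, \citet{PS}. Those results, like the minimax theory of \citet{MS}, concern sample averages, whereas $H_n$ is nonlinear in the empirical distribution function. We handle this nonlinearity as one does for L-statistics \citep[see][]{Boos,Serfling}, for which finite variance is a familiar condition \citep{Stigler}. Our contribution is to combine these ideas into a direct proof, with the help of a uniform inequality specific to mixtures (Lemma \ref{lem:gap}).

Sections \ref{sec:model} and \ref{sec:est} describe the model and the estimator. Section \ref{sec:asym} states the results and compares their assumptions with the original ones. All proofs are in the Appendix.

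\section{Two-component mixtures under L-moments constraints}\label{sec:model}

Let $L_r$ be the shifted Legendre polynomial of degree $r$. Put $K_r(u)=\int_0^uL_{r-1}(v)\,dv$ and $K=(K_2,\dots,K_\ell)^\top$. The coordinates of $K$ are linearly independent polynomials which vanish at $0$ and $1$; we use nothing else about them. If a distribution function $\F$ has a finite mean, then $-\int K(\F(y))\,dy$ is the vector of its L-moments of orders $2,\dots,\ell$ \citep{Hosking,BD}. Integrals without limits are over $\R$ with respect to Lebesgue measure, $\|\cdot\|_q$ is the norm of $L^q(\R)$, and $\|\cdot\|$ is the Euclidean norm.

The observations $X_1,X_2,\dots$ are i.i.d.\ with distribution function $\F_T$ and empirical distribution function $\F_n$. The parametric component has distribution function $\F_1(\cdot|\theta)$, and a function $m:\mathcal A\to\R^{\ell-1}$ specifies the constraints. For $\phi=(\lambda,\theta,\alpha)$ in a set $\Phi\subset(0,1)\times\Theta\times\mathcal A$, where $\Theta\subset\R^d$ and $\mathcal A\subset\R^s$, write
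\begin{equation}\label{eq:F}
\F_\phi=\frac{\F_T-\lambda\F_1(\cdot|\theta)}{1-\lambda},\qquad
\hat\F_\phi=\frac{\F_n-\lambda\F_1(\cdot|\theta)}{1-\lambda}=\F_\phi+\frac{\F_n-\F_T}{1-\lambda}.
\end{equation}
These functions need not be monotone. Their absolute values are at most $1/(1-\lambda)$.

The following framework, which is that of \citet{AM}, is assumed throughout.
\begin{itemize}
\item $\F_T$ and $\F_1(\cdot|\theta)$ have densities $p_T$ and $p_1(\cdot|\theta)$, and $\E|X_1|<\infty$.
\item $K(\F_\phi)$ is integrable for each $\phi\in\Phi$. This holds whenever $\F_1(\cdot|\theta)$ has a finite mean.
\item For the true parameter $\phi^*=(\lambda^*,\theta^*,\alpha^*)\in\Phi$, the function $\F_0:=\F_{\phi^*}$ is a distribution function and
\begin{equation}\label{eq:true}
\int K(\F_0)=m(\alpha^*).
\end{equation}
\end{itemize}

\section{Estimation using \texorpdfstring{$\varphi$}{phi}-divergences}\label{sec:est}

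Let $\varphi:\R\to[0,\infty]$ be convex and finite near $1$, with $\varphi(1)=0$. Its conjugate $\psi(t)=\sup_x\{tx-\varphi(x)\}$ is convex, with $\psi(0)=0$ and $\psi(t)\ge t$. Our regularity condition on the divergence is
\begin{equation}\label{eq:psi}
\psi(t)=t+\tfrac12t^2+o(t^2)\qquad(t\to0).
\end{equation}
All Cressie--Read divergences satisfy it. It is also implicit in the original proof of normality, which takes $\psi'(0)=\psi''(0)=1$. Define
\[
H(\phi,\xi)=\xi^\top m(\alpha)-\int\psi\big(\xi^\top K(\F_\phi)\big),\qquad D(\phi)=\sup_{\xi\in\R^{\ell-1}}H(\phi,\xi),
\]
and define $H_n$ and $D_n$ in the same way with $\hat\F_\phi$ in place of $\F_\phi$. Since $\F_n-\F_T$ is integrable, so is $K(\hat\F_\phi)$. Hence $H$ and $H_n$ are well defined, with values in $[-\infty,\infty)$. They are concave in $\xi$ and vanish at $\xi=0$. From \eqref{eq:true} and $\psi(t)\ge t$ we get
\begin{equation}\label{eq:nonpos}
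H(\phi^*,\xi)\le0\quad\text{for all }\xi,
\end{equation}
so that $D(\phi^*)=0=\min D$.

The estimator is any $\hat\phi\in\Phi$ such that
\begin{equation}\label{eq:est}
D_n(\hat\phi)\le\inf_\Phi D_n+n^{-2}.
\end{equation}
Such points always exist, and they include the exact minimizers considered by \citet{AM}. We write $\xi_n(\phi)$ for any maximizer of $H_n(\phi,\cdot)$, and set it to $0$ if there is none. As usual, these choices are assumed measurable.

We shall use the following consequence of concavity along rays.
\begin{quote}
$(*)$ If a concave function is finite at the center of a ball and strictly smaller at every point of its boundary, then it is also strictly smaller at every point outside the ball.
\end{quote}

\section{Asymptotic properties}\label{sec:asym}

\subsection{Consistency}

The assumptions are:
\begin{itemize}
\item[S1.] there is $\bar\lambda<1$ such that $\lambda\le\bar\lambda$ on $\Phi$;
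\item[S2.] $\psi$ satisfies \eqref{eq:psi}, or $\psi$ is finite and differentiable on $\R$;
\item[S3.] the minimum of $D$ is well separated: $\inf\{D(\phi):\phi\in\Phi,\ \|\phi-\phi^*\|>\varepsilon\}>0$ for every $\varepsilon>0$.
\end{itemize}
The function $\F_\phi$ goes from $0$ to $1$, and it cannot rise faster than $\F_T/(1-\bar\lambda)$. This gives $H(\phi,\cdot)$ an amount of concavity that does not depend on $\phi$.

\begin{lemma}\label{lem:gap}
Under S1 and S2 there are constants $\rho,c,C>0$ such that, for every $\phi\in\Phi$, the functions $H(\phi,\cdot)$ and $H_n(\phi,\cdot)$ are finite on $\{\|\xi\|\le\rho\}$ and
\begin{align}
|H_n(\phi,\xi)-H(\phi,\xi)|&\le C\|\F_n-\F_T\|_1&&\text{if }\|\xi\|\le\rho,\label{eq:lip}\\
H(\phi,\xi)&\le2H(\phi,\xi/2)-c&&\text{if }\|\xi\|=\rho.\label{eq:gap}
\end{align}
\end{lemma}

\begin{theorem}\label{th:cons}
In the framework of Section \ref{sec:model}, assumptions S1--S3 imply that $\hat\phi\to\phi^*$ almost surely.
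\end{theorem}

See Appendices \ref{app:gap} and \ref{app:cons} for the proofs.

\begin{remark}
Theorem 4.2 of \citet{AM} asserts convergence in probability under six conditions, C1--C6. Compactness of $\Phi$ (C1) implies S1, continuous differentiability of $\psi$ (C2) implies S2, and a unique isolated minimum (C3) is S3. We do not use continuity of $m$ (C4), domination of $\psi(\xi^\top K(\F_\phi))$ by an integrable function (C5), or $\int\sqrt{\F_T(1-\F_T)}<\infty$ (C6).

Nor do we use the general Theorem 4.1 quoted in that paper. For a well-separated minimum, that theorem is immediate from the bound $D(\hat\phi)-D(\phi^*)\le2\sup_{\phi,\xi}|H_n-H|$, valid for exact minimizers.
\end{remark}

\begin{remark}\label{rem:sep}
The formula printed in C3 allows the gap to depend on $\phi$, so that taken literally it expresses uniqueness only. Suppose that $\F_1(y|\cdot)$ is continuous, as the original appeal to the implicit function theorem presupposes. Then C4 and C5 make $H(\cdot,\xi)$ continuous, by dominated convergence. Thus $D$ is lower semicontinuous on the compact set $\Phi$, and uniqueness implies S3. Theorem \ref{th:cons} therefore covers this reading too.

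Without any continuity, uniqueness is not enough. Exchanging the labels of $\theta^*$ and of another parameter value preserves uniqueness, while an estimator that almost never equals $\theta^*$ exactly still converges to the old label.
\end{remark}

\subsection{Asymptotic normality}

The assumptions are:
\begin{itemize}
\item[N1.] $\E X_1^2<\infty$, and $\psi$ satisfies \eqref{eq:psi};
\item[N2.] $\phi^*$ is interior to $\Phi$, and $m$ is differentiable at $\alpha^*$;
\item[N3.] for almost every $y$, $\F_1(y|\cdot)$ is differentiable at $\theta^*$ and $|\F_1(y|\theta)-\F_1(y|\theta^*)|\le B_1(y)\|\theta-\theta^*\|$ on a fixed neighborhood of $\theta^*$, where $B_1$ is integrable.
\end{itemize}
Since $\lambda^*p_1(\cdot|\theta^*)\le p_T$, the true parametric component has a finite mean. Hence $\F_T-\F_1(\cdot|\theta^*)$ is integrable. With $\nabla m$ denoting the Jacobian matrix of $m$, set
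\begin{align*}
J&=\left(-\int K'(\F_0)\,\frac{\F_T-\F_1(\cdot|\theta^*)}{(1-\lambda^*)^2},\quad
\frac{\lambda^*}{1-\lambda^*}\int K'(\F_0)\,\nabla_\theta\F_1(\cdot|\theta^*)^\top,\quad \nabla m(\alpha^*)\right),\\
\Omega&=\int K(\F_0)K(\F_0)^\top,\qquad\qquad Z_n=\frac1{1-\lambda^*}\int K'(\F_0)\,(\F_n-\F_T),\\
\Sigma&=\frac1{(1-\lambda^*)^2}\iint\big[\F_T(\min(x,y))-\F_T(x)\F_T(y)\big]K'(\F_0(x))K'(\F_0(y))^\top dx\,dy.
\end{align*}
The matrix $\Omega$ is positive definite. Indeed, $\F_0$ is continuous and takes every value in $(0,1)$, so $\xi^\top K(\F_0)$ is a nonzero continuous function for each $\xi\ne0$. We write $|\xi|_\Omega^2=\xi^\top\Omega\xi$.

The next result says that, near $\phi^*$, the criterion $D_n$ is approximately a least squares criterion. It assumes no rate of convergence.

\begin{proposition}\label{prop:exp}
Under N1--N3, $\sqrt n\,Z_n$ converges in law to $\mathcal N(0,\Sigma)$. Moreover, let $\phi_n=\phi^*+h_n$ be any random sequence in $\Phi$ with $h_n\to0$ in probability, and put
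\[
s_n=n^{-1/2}+\|h_n\|,\qquad \zeta_n=\Omega^{-1}(Jh_n-Z_n).
\]
Then $H_n(\phi_n,\cdot)$ attains its supremum with probability tending to one, and
\begin{equation}\label{eq:exp}
D_n(\phi_n)=\tfrac12|\zeta_n|_\Omega^2+o_P(s_n^2),\qquad \xi_n(\phi_n)=\zeta_n+o_P(s_n).
\end{equation}
\end{proposition}

\begin{theorem}\label{th:clt}
In the framework of Section \ref{sec:model}, assume that N1--N3 hold, that $J$ has full column rank, and that $\hat\phi\to\phi^*$ in probability. Let
\[
G=(J^\top\Omega^{-1}J)^{-1}J^\top\Omega^{-1},\qquad P=\Omega^{-1}(I-JG).
\]
Then $\hat\phi-\phi^*=GZ_n+o_P(n^{-1/2})$ and $\xi_n(\hat\phi)=-PZ_n+o_P(n^{-1/2})$. In particular,
\[
\sqrt n\begin{pmatrix}\hat\phi-\phi^*\\ \xi_n(\hat\phi)\end{pmatrix}
\xrightarrow{\ \mathcal L\ }
\mathcal N\left(0,\begin{pmatrix}G\\-P\end{pmatrix}\Sigma\begin{pmatrix}G\\-P\end{pmatrix}^{\!\top}\right).
\]
\end{theorem}

See Appendices \ref{app:exp} and \ref{app:clt} for the proofs.

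\begin{remark}
With the convention \eqref{eq:psi}, the hypotheses of Theorem 4.3 of \citet{AM} imply ours. The integral $\iint[\F_T(\min(x,y))-\F_T(x)\F_T(y)]\,dx\,dy$, assumed finite there, is the variance of $X_1$. Hypothesis 1 of that theorem contains the consistency of $\hat\phi$. Hypotheses 2 and 3 give N2, hypothesis 4 gives N3 by the mean value theorem, and hypothesis 7 gives the rank condition.

We do not need to assume consistency of the multiplier, second derivatives of $m$ or $\F_1$, or $\int\sqrt{\F_T(1-\F_T)}<\infty$. The last condition is strictly stronger than finite variance, as the tail $1-\F_T(y)\sim(y\log y)^{-2}$ shows.
\end{remark}

\begin{remark}\label{rem:cov}
Our $J$, $\Omega$ and $G$ correspond to the matrices $J_{\phi^*,\xi^*}$, $J_{\xi^*,\xi^*}$ and $H$ of \citet{AM}. The covariance printed there differs from ours in three places.
\begin{enumerate}
\item It has $(J^\top\Omega J)^{-1}$ in place of $(J^\top\Omega^{-1}J)^{-1}$. A change of units shows that this cannot be right. Multiplying the data, the parametric component and $m$ by $a>0$ leaves the minimizers of $D_n$ unchanged, and turns $(J,\Omega,\Sigma)$ into $(aJ,a\Omega,a^2\Sigma)$. Our $G\Sigma G^\top$ is invariant, whereas the printed covariance of $\hat\phi$ is multiplied by $a^{-4}$.
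\item Its $\Sigma$ lacks the factor $(1-\lambda^*)^{-2}$. The factor $1/(1-\lambda)$ of \eqref{eq:F} appears in Appendix 6.5 of that paper but is omitted when the central limit theorem is applied.
\item It has $P$ in place of $-P$, because Appendix 6.6 of that paper drops the minus sign of $\partial^2H_n/\partial\xi^2$. This affects only the covariance between $\hat\phi$ and the multiplier.
\end{enumerate}
\end{remark}

\subsection{Conclusions}

Both limit theorems come from comparing $D_n(\hat\phi)$ with the value of $D_n$ at one other point. That point is $\phi^*$ for consistency and $\phi^*+GZ_n$ for normality. In each case concavity reduces the supremum over $\xi$ to a ball on which the criterion is easy to estimate, and the optimality equations are never needed.

\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:gap}}\label{app:gap}

\begin{proof}
Let $A=1/(1-\bar\lambda)$, so that $\F_\phi$ and $\hat\F_\phi$ take values in $[-A,A]$. Put
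\[
w_\xi(u)=\psi\big(\xi^\top K(u)\big)-2\psi\big(\xi^\top K(u)/2\big),
\]
which is nonnegative by convexity. Choose $\rho>0$ such that
\begin{itemize}
\item[(a)] $\psi$ is finite and Lipschitz on the interval $\{\xi^\top K(u):\|\xi\|\le\rho,\ |u|\le A\}$;
\item[(b)] if $\|\xi\|=\rho$, then $w_\xi$ is not identically zero on $[0,1]$.
\end{itemize}
To see that this is possible, note that $\min_{\|\xi\|=1}\max_{[0,1]}|\xi^\top K|>0$ by linear independence. Under \eqref{eq:psi}, any small $\rho$ works, since $\psi(t)-2\psi(t/2)\sim t^2/4$. If $\psi$ is differentiable on $\R$, any large $\rho$ works. Indeed, $\psi'(0)=1$, so $\psi(t)=2\psi(t/2)$ forces $\psi$ to be affine between $0$ and $t$ and hence $\psi(t)=t$. This fails for large $|t|$, because $\psi(t)\ge tx-\varphi(x)$ and $\varphi$ is finite on both sides of $1$.

Finiteness and \eqref{eq:lip} follow from (a), from \eqref{eq:F}, and from the fact that $K$ is Lipschitz on $[-A,A]$.

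By (b) and compactness, there are $a,W>0$ such that $\int_0^1w_\xi\ge a$ and $w_\xi\le W$ on $[-A,A]$ whenever $\|\xi\|=\rho$. The function $\F_\phi$ is absolutely continuous, has limits $0$ and $1$ at $-\infty$ and $+\infty$, and satisfies $\F_\phi'\le Ap_T$ almost everywhere. The chain rule applied to a primitive of $w_\xi$ gives, for every $M>0$,
\[
a\le\int_0^1w_\xi(u)\,du=\int w_\xi(\F_\phi)\,\F_\phi'
\le AM\int w_\xi(\F_\phi)+AW\int_{\{p_T>M\}}p_T .
\]
Fix $M$ so that the last term is at most $a/2$. Then
\[
2H(\phi,\xi/2)-H(\phi,\xi)=\int w_\xi(\F_\phi)\ge\frac a{2AM}=:c.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:cons}}\label{app:cons}

\begin{proof}
Let $\Delta_n=C\|\F_n-\F_T\|_1$. By the strong law, almost surely $\F_n\to\F_T$ almost everywhere and
\[
\int_{-\infty}^0\F_n=\frac1n\sum_{i=1}^nX_i^-\longrightarrow\int_{-\infty}^0\F_T,\qquad
\int_0^\infty(1-\F_n)=\frac1n\sum_{i=1}^nX_i^+\longrightarrow\int_0^\infty(1-\F_T).
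\]
Scheff\'e's lemma on each half-line gives $\Delta_n\to0$ almost surely. Put $e_n=2\Delta_n+n^{-2}$, and take $n$ so large that $2e_n<c$.

On the sphere $\|\xi\|=\rho$, \eqref{eq:nonpos} and Lemma \ref{lem:gap} give $H_n(\phi^*,\xi)\le\Delta_n-c<0$. By $(*)$, $D_n(\phi^*)$ is a supremum over $\|\xi\|\le\rho$, and so $D_n(\phi^*)\le\Delta_n$. By \eqref{eq:lip} and \eqref{eq:est},
\[
H(\hat\phi,\xi)\le D_n(\hat\phi)+\Delta_n\le e_n\qquad\text{for }\|\xi\|\le\rho.
\]
Now \eqref{eq:gap} gives $H(\hat\phi,\xi)\le2e_n-c<0$ on the sphere. By $(*)$ again, $D(\hat\phi)\le e_n$. Since $e_n\to0$ almost surely, S3 implies that $\hat\phi\to\phi^*$ almost surely.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exp}}\label{app:exp}

\begin{proof}
The vector $Z_n$ is the average of the i.i.d.\ vectors
\[
\frac1{1-\lambda^*}\int K'(\F_0(y))\big(\mathbf 1_{X_i\le y}-\F_T(y)\big)\,dy.
\]
Here $K'(\F_0)$ is bounded, and $\int|\mathbf 1_{X_i\le y}-\F_T(y)|\,dy\le|X_i|+\E|X_1|$ is square integrable. By Fubini's theorem these vectors have mean $0$ and covariance $\Sigma$. The central limit theorem gives the first assertion. In particular $\zeta_n=O_P(s_n)$.

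For the rest we work on the event, of probability tending to one, that $\phi_n=(\lambda_n,\theta_n,\alpha_n)$ lies in a small fixed ball around $\phi^*$. On that ball $|\F_\phi|$ and $|\hat\F_\phi|$ are bounded by a constant $A$.

\medskip\noindent\emph{Step 1: the constraints.}
Write $\F_\phi=\F_T+\frac\lambda{1-\lambda}(\F_T-\F_1(\cdot|\theta))$. By N3 and the integrability of $\F_T-\F_1(\cdot|\theta^*)$, we have $|\F_\phi-\F_0|\le\|h\|B$ for small $h=\phi-\phi^*$, with $B$ integrable. Dominated convergence gives, as $h\to0$,
\begin{gather}
m(\alpha)-m(\alpha^*)-\int K'(\F_0)(\F_\phi-\F_0)=Jh+o(\|h\|),\label{eq:J}\\
\|\F_\phi-\F_0\|_2^2\le\|h\|\int B\min(2A,\|h\|B)=o(\|h\|).\notag
\end{gather}
Also $\E\|\F_n-\F_T\|_2^2=n^{-1}\int\F_T(1-\F_T)=O(n^{-1})$. Therefore
\[
\delta_n:=\hat\F_{\phi_n}-\F_0=(\F_{\phi_n}-\F_0)+\frac{\F_n-\F_T}{1-\lambda_n}
\qquad\text{satisfies}\qquad\|\delta_n\|_2^2=o_P(s_n).
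\]
Since $K''$ is bounded on $[-A,A]$, we have $K(\hat\F_{\phi_n})=K(\F_0)+K'(\F_0)\delta_n+O(\delta_n^2)$, with a constant independent of $y$ and $n$. Integrate, and use \eqref{eq:true} and \eqref{eq:J}:
\begin{equation}\label{eq:lin}
m(\alpha_n)-\int K(\hat\F_{\phi_n})=Jh_n-\frac{1-\lambda^*}{1-\lambda_n}Z_n+o_P(s_n)=\Omega\zeta_n+o_P(s_n).
\end{equation}
Moreover $\|K(\hat\F_{\phi_n})-K(\F_0)\|_2=O(\|\delta_n\|_2)=o_P(1)$, so that
\begin{equation}\label{eq:gram}
\int K(\hat\F_{\phi_n})K(\hat\F_{\phi_n})^\top=\Omega+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 2: the supremum over $\xi$.}
On the ball $|\xi-\zeta_n|_\Omega\le2s_n$ we have $\|\xi\|=O_P(s_n)$, so $t=\xi^\top K(\hat\F_{\phi_n}(y))$ is $o_P(1)$ uniformly in $\xi$ and $y$. The remainder in \eqref{eq:psi} thus integrates to $o_P(1)\int t^2\,dy$, which is $o_P(s_n^2)$ by \eqref{eq:gram}. With \eqref{eq:lin} and \eqref{eq:gram} we obtain, uniformly on this ball,
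\[
H_n(\phi_n,\xi)=\xi^\top\Omega\zeta_n-\tfrac12|\xi|_\Omega^2+o_P(s_n^2)
=\tfrac12|\zeta_n|_\Omega^2-\tfrac12|\xi-\zeta_n|_\Omega^2+o_P(s_n^2).
\]
Let $\varepsilon_ns_n^2$ be the supremum of the absolute error on the ball, so that $\varepsilon_n=o_P(1)$. Suppose that $\varepsilon_n<1/4$. Then $H_n(\phi_n,\xi)<H_n(\phi_n,\zeta_n)$ whenever $|\xi-\zeta_n|_\Omega>2\sqrt{\varepsilon_n}\,s_n$. This follows from the expansion inside the ball, and from $(*)$ outside it. Being concave and finite on the ball, $H_n(\phi_n,\cdot)$ is continuous in its interior. Hence the supremum is attained, every maximizer is within $2\sqrt{\varepsilon_n}\,s_n$ of $\zeta_n$, and $|D_n(\phi_n)-\frac12|\zeta_n|_\Omega^2|\le\varepsilon_ns_n^2$. This proves \eqref{eq:exp}.
\end{proof}

\subsection{Proof of Theorem \ref{th:clt}}\label{app:clt}

\begin{proof}
For every $h$,
\begin{equation}\label{eq:pyth}
\Omega^{-1}(Jh-Z_n)=\Omega^{-1}J(h-GZ_n)-PZ_n,
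\end{equation}
and the two terms on the right are orthogonal for $|\cdot|_\Omega$, because $J^\top P=0$.

Let $h_n=\hat\phi-\phi^*$ and $s_n=n^{-1/2}+\|h_n\|$. Apply Proposition \ref{prop:exp} to $\hat\phi$, and also to $\phi^*+GZ_n$, which lies in $\Phi$ with probability tending to one. By Pythagoras' identity,
\begin{align*}
2D_n(\hat\phi)&=|PZ_n|_\Omega^2+|\Omega^{-1}J(h_n-GZ_n)|_\Omega^2+o_P(s_n^2),\\
2D_n(\phi^*+GZ_n)&=|PZ_n|_\Omega^2+o_P(n^{-1}).
\end{align*}
By \eqref{eq:est}, the first line exceeds the second by at most $2n^{-2}$. Since $J$ is injective,
\[
h_n-GZ_n=o_P\big(n^{-1/2}+\|h_n\|\big).
\]
As $Z_n=O_P(n^{-1/2})$, this yields $(1-o_P(1))\|h_n\|=O_P(n^{-1/2})$. Thus $s_n=O_P(n^{-1/2})$ and $h_n=GZ_n+o_P(n^{-1/2})$. Then \eqref{eq:exp} and \eqref{eq:pyth} give $\xi_n(\hat\phi)=-PZ_n+o_P(n^{-1/2})$. The joint limit follows from that of $\sqrt n\,Z_n$ and Slutsky's lemma.
\end{proof}

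\end{document}
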